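\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dom}{dom}

\title{On the Condition-free Complexity of Newton-type Proximal Gradient Methods for Multiobjective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Jiang, Tang and Yang (arXiv:2308.10140) proved that the Newton-type proximal gradient method for multiobjective optimization (NPGMO) eventually converges quadratically. The scalar Newton method has a stronger property: on self-concordant functions with initial gap $V$, it needs $O(V+\log\log(1/\epsilon))$ iterations regardless of conditioning. We show that this property fails for NPGMO and for the multiobjective Newton method of Fliege, Gra\~na Drummond and Svaiter, already with two objectives, six variables and an arbitrarily small initial gap. With the Armijo rule, both methods need $\Omega(\log(1/\epsilon))$ iterations. With the best possible monotone stepsizes, the worst-case count is $(C+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$, where $C=1$ for smooth problems and $C=2$ for composite problems. We then recover the scalar theory by aggregating the quadratic models differently. One resulting descent method has complexity $62V+\log_2\ln(1/\epsilon)+4$ for any number of objectives. A second is invariant under rescaling of the objectives and needs no problem constants.
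\end{abstract}

\section{Introduction}
We consider the multiobjective composite optimization problem
\begin{equation}
\min_{x\in\R^n}F(x),\qquad F_i:=f_i+g_i,\quad i=1,\dots,m,\tag{MCOP}\label{MCOP}
\end{equation}
in which every $f_i$ is smooth and convex, and every $g_i$ is proper, convex and lower semicontinuous.

Descent methods for \eqref{MCOP} improve all objectives at every step, which the minimization of a fixed weighted sum need not do. First-order methods of this kind \cite{FS2000,TFY2019} are slowed by ill-conditioning and by imbalance among the objectives \cite{CTY2024}. The standard response to ill-conditioning is the Newton method (NMO) of Fliege et al.\ \cite{FD2009}, which minimizes the maximum of the quadratic models, or its composite version (NPGMO) due to Ansary \cite{A2023}.

Local quadratic convergence was proved for NMO in \cite{FD2009}, refined by Wang et al.\ \cite{WH2019}, and established for NPGMO by Chen et al.\ \cite{CJTY2023}. More recently, Wu et al.\ \cite{WWH2026} obtained a global $o(1/k^2)$ rate for a regularized NMO, and Chen and Yang \cite{CY2026} gave conditions for superlinear convergence of a preconditioned variant. For Newton path-following on weighted sums, Bergou et al.\ \cite{BDK2020} obtained $\log\log(1/\epsilon)$ bounds under strong convexity. The results for descent methods are asymptotic or involve Euclidean constants, so they do not say whether the effect of conditioning has been removed.

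For one objective this is settled by the theory of Nesterov and Nemirovskii \cite{NN1994}, extended to composite problems in \cite{TKC2015}. The damped Newton method minimizes a self-concordant function with initial gap $V$ in $O(V+\log\log(1/\epsilon))$ iterations. We call such a bound \emph{condition-free}, since it contains no modulus of convexity or smoothness. This leads to the question: does a multiobjective Newton method admit the same bound?

The answer is negative for NMO and NPGMO, and positive after a change of subproblem. Our contributions are the following.

(i) We determine the condition-free complexity of NMO and NPGMO (Theorem~\ref{T:sharp}). With the Armijo rule and a small initial gap, it is $\Theta(\log(1/\epsilon))$. With the best monotone stepsizes, even if chosen with full knowledge of the problem, it is
\[
(1+o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\quad\text{for NMO},\qquad
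(2+o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\quad\text{for NPGMO}.
\]
These counts refer to the usual gap for weak Pareto optimality. For the stronger Pareto gap there is no finite bound. If $m$ may grow, nonmonotone stepsizes in $[0,1]$ do not improve the order for NPGMO (Theorem~\ref{T:nonmon}).

(ii) We give a descent method that reduces the Pareto gap from $V$ to $\epsilon$ in at most $62V+\log_2\ln(1/\epsilon)+4$ iterations, for all $m$, $n$ and $g_i$ (Theorem~\ref{T:sum}). A second method, based on Nash bargaining, is also invariant under rescaling of the objectives, at the price of a dependence on $m$ in its initial phase (Theorem~\ref{T:nash}).

(iii) All upper bounds follow from one estimate (Proposition~\ref{P:fund}). It plays the role of the modified fundamental inequality of \cite{CJTY2023}, but measures each objective in its own local norm, so that its constants do not depend on the multipliers.

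Section~\ref{sec2} collects notation and known facts. Section~\ref{sec3} recalls NPGMO and proves the fundamental inequality. Section~\ref{sec4} treats the complexity of NPGMO, Section~\ref{sec5} the two new methods, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}
Let $[m]:=\{1,\dots,m\}$ and let $\Delta_m$ be the unit simplex. The symbol $\preceq$ denotes the componentwise order for vectors and the semidefinite order for matrices. For $\lambda\in\R^m_+$ we write $h_\lambda:=\sum_i\lambda_ih_i$. We set $\dom F:=\bigcap_i\dom F_i$ and $F_\lambda^*:=\inf_{\dom F}F_\lambda$. The local norm of $f_i$ at $x$ is $\nm h_{i,x}:=\dual{h,\nabla^2f_i(x)h}^{1/2}$, and $\nm\cdot_{i,x}^*$ is its dual.

\begin{definition}
A closed convex function $f_i$ with open domain is \emph{standard self-concordant} if it is $C^3$ on its domain and
\begin{equation}\label{sc}
|D^3f_i(x)[h,h,h]|\le2\nm h_{i,x}^3\qquad(x\in\dom f_i,\ h\in\R^n).
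\end{equation}
\end{definition}

Unless stated otherwise, every $f_i$ is standard self-concordant with positive definite Hessian, and $x^0\in\dom F$. Subproblems are solved exactly.

\begin{lemma}[Section 5.1 of \cite{N2018}]\label{L:sc}
Let $x\in\dom f_i$, $r:=\nm h_{i,x}$ and $\omega(r):=r-\ln(1+r)$. Then
\[
f_i(x+h)-f_i(x)-\dual{\nabla f_i(x),h}\ge\omega(r)\ge\frac{r^2}{2(1+r)}.
\]
If $r<1$, then $x+h\in\dom f_i$ and
\begin{gather*}
f_i(x+h)-f_i(x)-\dual{\nabla f_i(x),h}\le\frac{r^2}{2(1-r)},\\
\nm{\nabla f_i(x+h)-\nabla f_i(x)-\nabla^2f_i(x)h}_{i,x}^*\le\frac{r^2}{1-r},\\
(1-r)^2\nabla^2f_i(x)\preceq\nabla^2f_i(x+h)\preceq(1-r)^{-2}\nabla^2f_i(x).
\end{gather*}
\end{lemma}

Our examples use the following criterion, which holds because $\frac12\le2(\frac12)^{3/2}$.

\begin{lemma}\label{L:pert}
Let $b$ be $C^3$ with $\nm{\nabla^2b}\le\frac12$ and $\nm{D^3b}\le\frac12$ everywhere. If $A$ is an affine map and $Q$ is a convex quadratic, then $\frac12\nm{A(x)}^2+b(A(x))+Q(x)$ is convex and satisfies \eqref{sc}.
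\end{lemma}

\begin{definition}
The \emph{weak Pareto gap} \cite{TFY2024} and the \emph{Pareto gap} \cite{B1978} of $x\in\dom F$ are
\[
u(x):=\sup_{y\in\dom F}\min_{i\in[m]}\{F_i(x)-F_i(y)\},\qquad
v(x):=\sup_{F(y)\preceq F(x)}\sum_{i\in[m]}(F_i(x)-F_i(y)).
\]
\end{definition}

We have $0\le mu\le v$. The zeros of $u$ are the weakly Pareto solutions, and the zeros of $v$ are the Pareto solutions. The next lemma is immediate from the definitions.

\begin{lemma}\label{L:gap}
{\rm(i)} If $F(x')\preceq F(x)$, then
\[
u(x')\le u(x)-\min_i\{F_i(x)-F_i(x')\},\qquad v(x')\le v(x)-\sum_i(F_i(x)-F_i(x')).
\]
{\rm(ii)} If $\lambda\in\Delta_m$, then $u(x)\le F_\lambda(x)-F_\lambda^*$. If $\lambda_i\ge1$ for all $i$, then $v(x)\le F_\lambda(x)-F_\lambda^*$.
\end{lemma}

\section{Newton-type proximal gradient method for MCOPs}\label{sec3}
\subsection{The method and its models}
At $x\in\dom F$, for $\kappa\ge0$, define
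\[
\ell_i(d):=\dual{\nabla f_i(x),d}+g_i(x+d)-g_i(x),\qquad
q_i^\kappa(d):=\ell_i(d)+\frac{1+\kappa}2\nm d_{i,x}^2,\qquad q_i:=q_i^0 .
\]
These functions vanish at $0$ and are finite on the convex set $\mathcal D:=\bigcap_i\dom g_i-x$. Whenever a direction $d$ is under discussion, we write
\[
r_i:=\nm d_{i,x},\qquad r:=\max_{i\in[m]}r_i .
\]

The Newton direction $d(x)$ is the unique solution of
\begin{equation}\label{subp}
\theta(x):=\min_d\max_{i\in[m]}q_i(d).
\end{equation}
No point of $\mathcal D$ satisfies $q_i<\theta(x)$ for all $i$. By separation, there is $\lambda\in\Delta_m$ such that $d(x)$ minimizes $q_\lambda$ on $\mathcal D$, with value $\theta(x)$. NPGMO is Algorithm~\ref{A1}, and NMO is the case $g=0$.

\begin{algorithm}[ht]
\caption{NPGMO \cite{A2023}}\label{A1}
\KwData{$x^0\in\dom F$, $\sigma,\gamma\in(0,1)$}
\For{$k=0,1,\dots$}{
Compute $d^k:=d(x^k)$, and stop if $d^k=0$\;
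Take the largest $t_k\in\{1,\gamma,\gamma^2,\dots\}$ with $F_i(x^k+t_kd^k)-F_i(x^k)\le\sigma t_k\theta(x^k)$ for all $i$\;
Set $x^{k+1}:=x^k+t_kd^k$\;}
\end{algorithm}

\begin{lemma}\label{L:damp}
Let $x\in\dom F$, and let $d$ satisfy $q_i(d)\le0$ for all $i$.
\begin{itemize}
\item[\rm(i)] If $0\le t\le1/(1+r)$, then $F_i(x+td)-F_i(x)\le tq_i(d)$.
\item[\rm(ii)] If $t=1/(2+r)$, then $F_i(x+td)-F_i(x)\le-r_i^2/(8+4r)$.
\item[\rm(iii)] If $v(x)\le1/144$, then $r\le3\sqrt{v(x)}\le1/4$. Moreover, every $y$ with $F(y)\preceq F(x)$ then satisfies $\nm{y-x}_{i,x}\le4\sqrt{v(x)}$ for all $i$.
\item[\rm(iv)] The point $x$ is a Pareto solution if and only if no direction makes all $q_i$ negative.
\end{itemize}
\end{lemma}
\begin{proof}
For $0\le t\le1/(1+r)$, Lemma~\ref{L:sc} and $\ell_i(td)\le t\ell_i(d)$ give
\[
F_i(x+td)-F_i(x)\le tq_i(d)-\frac{tr_i^2}2\Big(1-\frac t{1-tr}\Big).
\]
The last factor is nonnegative, and equals $1/2$ at $t=1/(2+r)$. This proves (i) and (ii).

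By (ii), $v(x)\ge r^2/(8+4r)$. The right side is increasing and equals $1/144$ at $r=1/4$, which gives the first part of (iii). Now let $F(y)\preceq F(x)$, $h:=y-x$ and $R:=\max_i\nm h_{i,x}$. Lemma~\ref{L:sc} gives $\ell_i(h)\le-\nm h_{i,x}^2/(2+2R)$, so $q_i(h/(1+R))\le0$ for all $i$. If $v(x)\le1/144$, the first part yields $R/(1+R)\le3\sqrt{v(x)}\le1/4$, and hence $R\le4\sqrt{v(x)}$.

If $x$ is not a Pareto solution, we can take $h\ne0$ above. Strict convexity then gives $q_i(h/(2+2R))<0$ for all $i$. The other implication in (iv) follows from (i).
\end{proof}

\subsection{A weight-free fundamental inequality}
The self-concordance constant of $f_\lambda$ is not bounded as some weights tend to zero, so the scalar theory cannot be applied to $F_\lambda$ uniformly in $\lambda$. We therefore apply the scalar estimates to each objective before summing.

\begin{proposition}\label{P:fund}
Let $x\in\dom F$, $\lambda\in\R^m_+$ and $\kappa\ge0$, and let $d$ minimize $q_\lambda^\kappa$ on $\mathcal D$. Then
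\begin{equation}\label{f1}
(1+\kappa)\sum_i\lambda_ir_i^2\le2|q_\lambda^\kappa(d)|.
\end{equation}
If $r\le1/4$ and $\kappa\le1/4$, then
\begin{equation}\label{f2}
F_\lambda(x+d)-F_\lambda^*\le\frac{4(\kappa+r)^2}{1+\kappa}\,|q_\lambda^\kappa(d)|.
\end{equation}
If $r\le1/4$ and $\kappa=0$, then for all $t\in[0,1]$,
\begin{equation}\label{f3}
F_\lambda(x+td)-F_\lambda^*\le\big(2(1-t)+4r^2\big)|q_\lambda(d)|.
\end{equation}
\end{proposition}
\begin{proof}
Put $\hat x:=x+d$. The optimality of $d$ gives, for every $y\in\dom F$,
\begin{equation}\label{opt}
g_\lambda(y)-g_\lambda(\hat x)+\dual{\nabla f_\lambda(x)+(1+\kappa)\nabla^2f_\lambda(x)d,\;y-\hat x}\ge0 .
\end{equation}
Taking $y=x$ yields $\ell_\lambda(d)\le-(1+\kappa)\sum_i\lambda_ir_i^2$, and \eqref{f1} follows.

Let $r,\kappa\le1/4$ and $e_i:=\nm{\nabla f_i(\hat x)-\nabla f_i(x)-(1+\kappa)\nabla^2f_i(x)d}_{i,\hat x}^*$. By Lemma~\ref{L:sc},
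\[
e_i\le\frac{r_i}{1-r_i}\Big(\kappa+\frac{r_i}{1-r_i}\Big)\le\min\Big\{\frac15,\ \frac{16}9(\kappa+r)r_i\Big\}.
\]
Combine \eqref{opt} with the lower bound of Lemma~\ref{L:sc} at $\hat x$. With $s_i:=\nm{y-\hat x}_{i,\hat x}$, we obtain
\[
F_\lambda(\hat x)-F_\lambda(y)\le\sum_i\lambda_i\big(e_is_i-\omega(s_i)\big).
\]
For every $s\ge0$,
\[
e_is-\omega(s)\le-e_i-\ln(1-e_i)\le\frac{e_i^2}{2(1-e_i)}\le\frac58e_i^2\le2(\kappa+r)^2r_i^2 .
\]
Together with \eqref{f1}, this proves \eqref{f2}.

For $\kappa=0$, convexity of $f_\lambda$ and \eqref{f1} give $F_\lambda(x)-F_\lambda(\hat x)\le-\ell_\lambda(d)\le2|q_\lambda(d)|$. Hence $F_\lambda(x+td)\le F_\lambda(\hat x)+2(1-t)|q_\lambda(d)|$, and \eqref{f3} follows from \eqref{f2}.
\end{proof}

\section{Complexity analysis of NPGMO}\label{sec4}
For $V>0$, let $\mathcal C_1(V)$ be the class of all pairs $(F,x^0)$ with $v(x^0)\le V$, and let $\mathcal C_2(V)$ be the subclass with $g=0$. A \emph{Newton sequence} is any sequence
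\[
x^{k+1}=x^k+t_kd(x^k),\qquad t_k\ge0 .
\]
It is \emph{monotone} if $F(x^{k+1})\preceq F(x^k)$ for all $k$. This covers the Armijo rule, exact line search, and every other stepsize rule that increases no objective.

\subsection{A lower bound with two objectives}
In the example below, the first objective has very little left to gain. Subproblem \eqref{subp} therefore leaves the second model almost no margin, and a positive cubic term forces the step to be shortened, much as in the Maratos effect \cite{M1978}. The difficulty is to make this recur for every choice of stepsizes. We arrange that progress in the first objective moves the target of the Newton step along a closed curve whose tangents all have a positive cubic term.

\begin{theorem}\label{T:lower}
Let $V>0$ and $p\in\{1,2\}$. There is $c=c(V)>0$ with the following property. For every sufficiently large integer $K$, put $\beta:=K^{-1/2}(\ln K)^{-2}$. Then there is $(F,x^0)\in\mathcal C_p(V)$ with $m=2$ and $n=6$ on which every monotone Newton sequence satisfies $t_k<1-c\beta$ for $k<K$, and
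\[
u(x^k)\ge\frac14\Big(\beta^4\prod_{j<k}(1-t_j)\Big)^p,\qquad v(x^k)\ge\max\Big\{c^2,\frac{v(x^0)}2\Big\}\qquad(k\le K).
\]
Both $f_1$ and $f_2$ are $C^\infty$ and strongly convex on $\R^6$, with Lipschitz Hessians.
\end{theorem}
\begin{proof}
\emph{Construction.} Write $x=(\xi,z,w)\in\R\times\mathbb C^2\times\R$, with the real inner product on $\mathbb C^2$. Let $P(z):=\operatorname{Re}(z_1^2\bar z_2)$. Fix a smooth compactly supported function $\chi$ equal to $1$ on the unit ball of $\mathbb C^2$. Fix $c_0\in(0,1]$ such that $b:=c_0\chi P$ satisfies the bounds of Lemma~\ref{L:pert}. Then $|b(z)|\le\frac14\nm z^2$ and $\nm{\nabla b(z)}\le\frac12\nm z$. Set
\[
\rho:=\min\{1/100,\sqrt V/5\},\qquad c:=c_0\rho/50,\qquad L:=\ln K,\qquad\xi_0:=\beta^4,
\]
\[
T(s):=(e^{\ii s},e^{2\ii s}),\qquad\Gamma(s):=-\ii\rho\,(e^{\ii s},\tfrac12e^{2\ii s}).
\]
Then $\Gamma'=\rho T$, $P(T)=1$, $\nm T=\sqrt2$, $\nm{T'}\le3$ and $\nm\Gamma\le1.2\rho$.

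Let $s(\xi):=\beta\ln(\xi_0/\xi)$ and $J:=[\frac12\xi_0K^{-K},2\xi_0]$. Choose a smooth compactly supported $\phi:\R\to\mathbb C^2$ which, on a neighbourhood of $J$, is given by
\[
\phi(\xi)=-\ii\rho\Big(\frac{e^{\ii s(\xi)}}{1+\ii\beta},\ \frac{e^{2\ii s(\xi)}}{2(1+2\ii\beta)}\Big).
\]
Since $\xi s'(\xi)=-\beta$, we have
\begin{equation}\label{ode}
\phi(\xi)-\xi\phi'(\xi)=\Gamma(s(\xi))\qquad(\xi\in J).
\end{equation}
For a small $\eta>0$, define
\begin{align*}
f_1(x)&:=\tfrac12\xi^2+\eta^2\big(\tfrac12\nm z^2-\chi(\eta z)\dual{z,\phi(\xi)}\big)+\tfrac12\eta^4(w-1)^2,&g_1(x)&:=(2-p)|\xi|,\\
f_2(x)&:=\tfrac12\nm x^2+b(z),&g_2(x)&:=0,
\end{align*}
and $x^0:=(\xi_0,\ \Gamma(0)-\rho\beta T(0),\ 6\rho)$.

We first take $K$ large in terms of $V$, and then $\eta$ small in terms of $K$. Constants in $O(\cdot)$ may depend on $K$ and $V$, but not on $\eta$, on the points considered, or on the stepsizes.

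In the variables $(\xi,\zeta)=(\xi,\eta z)$, the nonquadratic part of $f_1$ is $-\eta\chi(\zeta)\dual{\zeta,\phi(\xi)}$. It is $O(\eta)$ together with its first three derivatives. By Lemma~\ref{L:pert}, $f_1$ and $f_2$ are standard self-concordant, and they have the stated regularity.

Call $x$ \emph{regular} if $\xi\in J$, $w\ge0$, $17\rho^2\le f_2(x)\le22\rho^2$, and for some $a\in[1,L]$,
\begin{equation}\label{reg}
\nm{\Gamma(s(\xi))-z-\rho\beta aT(s(\xi))}\le4\rho\beta^2L^2 .
\end{equation}
For large $K$, the conditions $\xi\in J$ and \eqref{reg} imply $\nm z\le2\rho$ and $0\le f_2(x)-w^2/2\le4\rho^2$. Thus $x^0$ is regular, with $f_2(x^0)\ge18\rho^2$. Every regular point satisfies
\begin{equation}\label{size}
w^2/2\ge13\rho^2,\qquad w\ge5\rho,\qquad\nm x\le8\rho .
\end{equation}

\emph{Step 1: the direction at a regular point.} Write $d(x)=d=(d_\xi,d_z,d_w)$, $\hat x=x+d=(\hat\xi,\hat z,\hat w)$, $\theta=\theta(x)$, $\Gamma=\Gamma(s(\xi))$ and $T=T(s(\xi))$. We have $q_2(d)\le0$, $\nabla^2f_2\succeq\frac12I$ and $\nm{\nabla f_2(x)}\le12\rho$. Hence $\nm d\le48\rho$ and $\nm{\hat x}\le56\rho<1$.

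Let $\tilde x=(\tilde\xi,\tilde z,\tilde w)$ lie in the unit ball. By \eqref{ode}, the second-order Taylor polynomial of $\dual{z,\phi(\xi)}$ about $x$, evaluated at $\tilde x$, is
\[
\dual{\tilde z,\Gamma+\tilde\xi\phi'(\xi)}+\tfrac12\dual{z,\phi''(\xi)}(\tilde\xi-\xi)^2 .
\]
Consequently,
\begin{equation}\label{q1}
q_1(\tilde x-x)=C_x+\tfrac12\tilde\xi^2+(2-p)|\tilde\xi|+\tfrac12\eta^2\nm{\tilde z-\Gamma}^2+\tfrac12\eta^4(\tilde w-1)^2+O(\eta^2|\tilde\xi|).
\end{equation}
Here $C_x=-\frac12\xi^2-(2-p)\xi+O(\eta^2)$ does not depend on $\tilde x$, and the error term does not depend on $\tilde w$.

Test \eqref{subp} with $d^\circ:=(0,\Gamma,0)-x$. Since $f_2$ is a cubic polynomial on the unit ball,
\[
q_2(d^\circ)=f_2(0,\Gamma,0)-f_2(x)-c_0P(\Gamma-z)\le3\rho^2-17\rho^2+(4\rho)^3\le-13\rho^2 .
\]
On the other hand, $q_1(d^\circ)=C_x+\eta^4/2\ge-3\beta^4$. Thus $q_1(d)\le\theta\le q_1(d^\circ)$, and \eqref{q1} gives $\hat\xi^2+\eta^2\nm{\hat z-\Gamma}^2\le\eta^4+O(\eta^2|\hat\xi|)$. It follows that
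\begin{equation}\label{target}
\hat\xi=O(\eta^2),\qquad\hat z=\Gamma+O(\eta),\qquad-3\beta^4\le\theta\le0 .
\end{equation}

Next, $q_2(d)=\theta$. Otherwise a small increase of $\hat w<1$ would lower $\max\{q_1,q_2\}$. Also $\hat w\ge0$. Otherwise changing its sign would preserve $q_2$ and lower $q_1$, contradicting the uniqueness of $d$.

Put $\alpha:=\rho\beta a\in[\rho\beta,\rho\beta L]$. By \eqref{reg} and \eqref{target}, $\nm{d_z/\alpha-T}\le5\beta L^2=5K^{-1/2}$. For large $K$, therefore,
\begin{equation}\label{cubic}
\nm{d_z}\le\tfrac32\alpha,\qquad P(d_z)\ge\tfrac12\alpha^3 .
\end{equation}
The equation $q_2(d)=\theta$ reads
\[
\tfrac12(\hat w+w)d_w=\theta+\tfrac12(\xi^2-\hat\xi^2)-\dual{z+\nabla b(z),d_z}-\tfrac12\dual{d_z,(I+\nabla^2b(z))d_z}.
\]
The right side has modulus at most $4\beta^4+\frac92\rho\alpha+2\alpha^2\le5\rho\alpha$. Since $\hat w+w\ge5\rho$, we get $|d_w|\le2\alpha$. With $|d_\xi|\le3\beta^4$, this yields
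\begin{equation}\label{dnorm}
\nm d_{2,x}^2\le\tfrac32\nm d^2\le10\alpha^2 .
\end{equation}

\emph{Step 2: the admissible stepsizes.} For $t\in[0,1]$ we have the identity
\begin{equation}\label{line}
f_2(x+td)-f_2(x)=t\theta-\tfrac12t(1-t)\nm d_{2,x}^2+c_0t^3P(d_z).
\end{equation}
At $t=1-c\beta$ we have $t\ge1/2$ and $1-t\le c_0\alpha/50$. By \eqref{target}--\eqref{dnorm}, the right side of \eqref{line} is then at least
\[
t\big(-3\beta^4-c_0\alpha^3/10+c_0\alpha^3/8\big),
\]
which is positive for large $K$. By convexity, $f_2(x+td)>f_2(x)$ for all $t\ge1-c\beta$. A monotone step from a regular point thus satisfies, again by \eqref{line},
\begin{equation}\label{step}
t<1-c\beta,\qquad0\le f_2(x)-f_2(x+td)\le3\beta^4+\tfrac54\alpha^2\le\rho^2/K .
\end{equation}

\emph{Step 3: regularity persists.} Let $x^k=(\xi_k,z^k,w_k)$ be a monotone Newton sequence. Put $s_k:=s(\xi_k)$, $\tau_k:=-\ln(1-t_k)$ and
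\[
a_0:=1,\qquad a_{k+1}:=(1-t_k)a_k+\tau_k,\qquad E_k:=\Gamma(s_k)-z^k-\rho\beta a_kT(s_k).
\]
We show by induction on $k\le K$ that $x^k$ is regular, that $a_k\in[1,L]$, and that
\begin{equation}\label{ind}
\xi_k=\xi_0\prod_{j<k}(1-t_j)+O(\eta),\qquad\nm{E_k}\le3\rho\beta^2L^2+O(\eta).
\end{equation}
This is clear for $k=0$. Assume it up to some $k<K$.

By \eqref{step}, $\tau_j\le\ln(1/(c\beta))\le L-1$ for $j\le k$. Since $(1+\tau)e^{-\tau}\le1$, we have
\[
t_k\le\tau_k\le(1+\tau_k)t_k\le Lt_k ,
\]
and so $a_{k+1}\in[1,L]$. By \eqref{target},
\[
\xi_{k+1}=(1-t_k)\xi_k+O(\eta),\qquad z^{k+1}=(1-t_k)z^k+t_k\Gamma(s_k)+O(\eta).
\]
This gives the first part of \eqref{ind}. As $1-t_j\ge1/K$, it also gives $\xi_{k+1}\in J$ and $s_{k+1}=\bar s+O(\eta)$, where $\bar s:=s_k+\beta\tau_k$. Using $\Gamma'=\rho T$, we find
\[
E_{k+1}=(1-t_k)E_k+\rho\beta(1-t_k)a_k\big(T(s_k)-T(\bar s)\big)+\rho\int_{s_k}^{\bar s}\big(T(s)-T(\bar s)\big)\,ds+O(\eta).
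\]
The two middle terms have total norm at most $3\rho\beta^2\tau_ka_{k+1}\le3\rho\beta^2L^2t_k$. This proves the second part of \eqref{ind}, and hence \eqref{reg} at $x^{k+1}$. Finally, $w_{k+1}\ge0$ because $\hat w\ge0$, and summing \eqref{step} gives $17\rho^2\le f_2(x^{k+1})\le22\rho^2$. The induction is complete.

\emph{Step 4: the gaps.} We have $F_1\ge-O(\eta)$ and $F_2\ge0$ everywhere, while $F_1(x^0)\le2\beta^4$. Hence $v(x^0)\le23\rho^2\le V$.

Compare $x^k$ with $(0,z^k,0)$. By \eqref{size}, the latter point lowers $F_2$ by at least $13\rho^2$. By \eqref{ind}, it lowers $F_1$ by at least
\[
\tfrac12\xi_k^p-O(\eta)\ge\tfrac14\Big(\beta^4\prod_{j<k}(1-t_j)\Big)^p .
\]
The right side lies in $(0,13\rho^2)$. This proves the bound on $u(x^k)$. It also shows that $v(x^k)\ge13\rho^2\ge\max\{c^2,v(x^0)/2\}$.
\end{proof}

\begin{remark}
Each of these instances satisfies the hypotheses of \cite{CJTY2023}, so Algorithm~\ref{A1} eventually converges quadratically on it. Theorem~\ref{T:lower} shows that the onset of this phase can be delayed arbitrarily, even though Step 4 gives $\sum_i(F_i(x^0)-\min F_i)\le V$ with $V$ as small as we like.
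\end{remark}

\subsection{Sharp complexity}
Let $N_p(\epsilon,V)$ be the least $N$ such that every instance in $\mathcal C_p(V)$ has a monotone Newton sequence with $u(x^N)\le\epsilon$.

\begin{theorem}\label{T:sharp}
Fix $V>0$ and $p\in\{1,2\}$. The following statements hold as $\epsilon\to0$, and remain true if only instances with $m=2$ and $n=6$ are allowed.
\begin{itemize}
\item[\rm(i)] $\displaystyle N_p(\epsilon,V)=\Big(\frac2p+o(1)\Big)\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}$.
\item[\rm(ii)] For fixed $\sigma$ and $\gamma$, Algorithm~\ref{A1} needs $\Omega(\ln(1/\epsilon))$ iterations in the worst case over $\mathcal C_p(V)$ to reach $u\le\epsilon$. If $V\le1/144$, then $u(x^k)\le(1-\sigma\gamma/3)^ku(x^0)$, so this order is exact.
\item[\rm(iii)] For each sufficiently small $\epsilon$, no finite number of monotone Newton steps suffices to reach $v\le\epsilon$ on all of $\mathcal C_p(V)$.
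\end{itemize}
\end{theorem}
\begin{proof}
Put $\Lambda:=\ln(1/\epsilon)$. On the instance of Theorem~\ref{T:lower},
\[
u(x^K)\ge\tfrac14\beta^{4p}(c\beta)^{pK}=\exp\big(-(p/2+o(1))K\ln K\big).
\]
For any fixed $C\in(0,2/p)$, this exceeds $\epsilon$ when $K=\lfloor C\Lambda/\ln\Lambda\rfloor$ and $\epsilon$ is small. Since $u$ is nonincreasing along monotone sequences, the lower bound in (i) follows. On the same instance, Algorithm~\ref{A1} rejects the unit step, so $t_k\le\gamma$ and $u(x^K)\ge\frac14\beta^{4p}(1-\gamma)^{pK}$. This gives the lower bound in (ii). Statement (iii) holds for all $\epsilon<c^2$.

For the upper bound in (i), fix $\bar r\in(0,1/4)$ and use the stepsize
\[
t=\frac1{2+r}\quad\text{if }r>\bar r,\qquad t=\frac1{1+r}\quad\text{if }r\le\bar r .
\]
By Lemma~\ref{L:damp}, the sequence is monotone, and each step of the first kind lowers $v$ by at least $\bar r^2/9$. There are thus at most $9V/\bar r^2$ such steps.

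In a step of the second kind, Lemma~\ref{L:damp}(i) gives $t|\theta(x)|\le u(x)$. Apply \eqref{f3} with the multiplier $\lambda\in\Delta_m$ of \eqref{subp}:
\[
u(x+td)\le\big(2r+4r^2(1+r)\big)u(x)\le4r\,u(x).
\]
If $g=0$, then $td$ minimizes $q_\lambda^\kappa$ for $\kappa=r$, with value $t\theta(x)$. In that case \eqref{f2} gives $u(x+td)\le16r^2u(x)$. So in both classes the step multiplies $u$ by at most $(4\bar r)^p$, and
\[
N_p(\epsilon,V)\le\frac{9V}{\bar r^2}+\frac{\ln(V/\epsilon)}{p\ln(1/(4\bar r))}+1 .
\]
The choice $\bar r=\Lambda^{-1/2}\ln\Lambda$ proves (i).

Finally, let $V\le1/144$. By Lemma~\ref{L:damp}, Algorithm~\ref{A1} has $r\le1/4$ and $t_k\ge\gamma/(1+r)\ge4\gamma/5$. Inequality \eqref{f3} with $t=0$ gives $u(x^k)\le\frac94|\theta(x^k)|$. Hence
\[
u(x^{k+1})\le u(x^k)-\sigma t_k|\theta(x^k)|\le(1-\sigma\gamma/3)u(x^k).\qedhere
\]
\end{proof}

\subsection{Nonmonotone stepsizes}
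The Maratos effect is often treated by relaxing monotonicity. The next result shows that, when $m$ is unrestricted, NPGMO still needs $\Omega(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ iterations, even with unit steps. The proof adapts the chain technique of scalar lower bounds \cite{ASS2019,CDHS2020}, placing one link in each objective.

\begin{theorem}\label{T:nonmon}
Let $V>0$. For every sufficiently large $K$ there is $(F,x^0)\in\mathcal C_1(V)$ with $m=K+1$ on which every Newton sequence with $t_k\in[0,1]$ satisfies $u(x^k)\ge K^{-8K}$ for all $k<K$.
\end{theorem}
\begin{proof}
Let $x=(z,w)\in\R^K\times\R^K$, $z_0:=1$, $\delta:=K^{-3/2}$ and $a:=K^{-7}$. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,\frac14]$ and $\psi=2$ on $[\frac34,\infty)$. Fix a smooth compactly supported $\chi$ with $\chi=1$ on $[-1,1]$. For $j\in[K]$, put
\[
h_j(z):=\delta^2\Big[\tfrac12z_{j-1}^2+a\Big(\tfrac12z_j^2-\chi(\delta\sqrt a\,z_j)\,z_j\psi(z_{j-1})\Big)\Big].
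\]
With $R(x):=\frac\eta2\big(\nm z^2+\sum_j(w_j+1)^2\big)$, define
\[
f_j:=h_j(z)-w_j+R\quad(j\in[K]),\qquad f_{K+1}:=\sum_{j\in[K]}a^jw_j+R .
\]
Let every $g_i$ be the indicator function of $B:=[0,1]^K\times[-\delta,\delta]^K$, and let $x^0:=0$. Again $\eta>0$ is small in terms of $K$. Below, $C$ denotes absolute constants.

In the variables $(\delta z_{j-1},\delta\sqrt a\,z_j)$, the nonquadratic part of $h_j$ has second and third derivatives bounded by $C\sqrt a/\delta^2=CK^{-1/2}$. So Lemma~\ref{L:pert} applies, and $R$ makes all Hessians positive definite. On $B$, both $h_j$ and its quadratic models are bounded by $C\delta^2$. In particular, $v(x^0)\le CK\delta\le V$.

Suppose $x\in B$ and $\nm w_\infty\le\delta/2$, and let $d=d(x)$. Since $q_{K+1}(d)\ge-\delta^2$, we have $|\theta(x)|\le\delta^2$. From $q_j(d)\le0$ we get $d_{w_j}\ge-C\delta^2$, so $w_j+d_{w_j}>-\delta$. A small decrease of $d_{w_j}$ is therefore feasible, and it strictly lowers every model other than $q_j$. Optimality forces $q_j(d)=\theta(x)$, whence $|d_{w_j}|\le C\delta^2$. By induction,
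\[
\nm{w^k}_\infty\le CK\delta^2\le\delta/2\qquad(k\le K).
\]

Suppose $z_j=0$ for all $j>k$. For $j>k+1$, every model then depends on $d_{z_j}$ only through the box constraint and a positive multiple of $d_{z_j}^2$, so $d_{z_j}=0$. By induction, $z_K^k=0$ for all $k<K$.

Fix $k<K$, write $x^k=(z,w)$, and let $j$ be the first index with $z_j<3/4$. Let $\tilde z$ be obtained by raising $z_j$ to $1$. The part of $H:=\sum_{i\in[K]}a^ih_i$ that depends on $z_j$ is
\[
\delta^2a^{j+1}\Big[\tfrac12z_j^2-2z_j+\big(\tfrac12z_j^2-az_{j+1}\psi(z_j)\big)\Big],
\]
where the term in round brackets is absent if $j=K$. Hence $G:=H(z)-H(\tilde z)$ satisfies $\delta^2a^{K+1}/16\le G\le C\delta^2$.

Put $\tilde w_i:=w_i+h_i(\tilde z)-h_i(z)+G/2$. Then $(\tilde z,\tilde w)\in B$. Apart from the change in $R$, which tends to $0$ with $\eta$, this point lowers $f_1,\dots,f_K$ by $G/2$, and lowers $f_{K+1}$ by $G-\frac G2\sum_ia^i\ge G/2$. Thus $u(x^k)\ge G/3\ge K^{-8K}$.
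\end{proof}

\section{Condition-free quadratic convergence}\label{sec5}
We now replace the maximum in \eqref{subp} by two other rules. Both produce multipliers with $\lambda_i\ge1$ for all $i$, for which Proposition~\ref{P:fund} controls the Pareto gap $v$.

\subsection{A bound independent of the number of objectives}
For $\kappa\ge0$, let $d_\kappa(x)$ be the unique solution of the convex subproblem
\begin{equation}\label{sum}
\vartheta_\kappa(x):=\min\Big\{\sum_{i\in[m]}q_i^\kappa(d):\ q_i^\kappa(d)\le0,\ i\in[m]\Big\}.
\end{equation}
This is Benson's scalarization \cite{B1978} applied to the models. Enlarging the curvature so that model constraints imply the true ones is familiar from the moving balls method \cite{AST2010}. Here $\kappa$ must also vanish fast enough to retain quadratic convergence.

\begin{algorithm}[ht]
\caption{Constrained-sum Newton-type proximal gradient method}\label{A2}
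\KwData{$x^0\in\dom F$}
\For{$k=0,1,\dots$}{
Compute $\delta_k:=\sqrt{2|\vartheta_0(x^k)|}$, and stop if $\delta_k=0$\;
Set $\kappa_k:=\delta_k+\delta_k^2$ and $x^{k+1}:=x^k+d_{\kappa_k}(x^k)$\;}
\end{algorithm}

An iteration evaluates each gradient and Hessian once and solves two subproblems. If $g=0$, one subproblem suffices, because $d_\kappa=d_0/(1+\kappa)$. By Lemma~\ref{L:damp}(iv), the method stops only at a Pareto solution. We regard a sequence that stops as constant from then on.

\begin{theorem}\label{T:sum}
Suppose $v(x^0)<\infty$, and let $\{x^k\}$ be generated by Algorithm~\ref{A2}.
\begin{itemize}
\item[\rm(i)] For all $k\ge0$, $F(x^{k+1})\preceq F(x^k)$ and $v(x^{k+1})\le49\,v(x^k)^2$.
\item[\rm(ii)] For $0<\epsilon\le1/e$, we have $v(x^k)\le\epsilon$ after at most
\[
62\,v(x^0)+\log_2\ln(1/\epsilon)+4
\]
iterations.
\item[\rm(iii)] The sequence converges to a Pareto solution $x^*$ with $F(x^*)\preceq F(x^0)$. Once $v(x^k)\le1/144$, we have $\nm{x^k-x^*}_{i,x^*}\le6\sqrt{v(x^k)}$ for all $i$.
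\end{itemize}
\end{theorem}
\begin{proof}
Consider an iteration with $\delta>0$, drop the index $k$, and put $d:=d_\kappa(x)$ and $x^+:=x+d$. We have $q_i\le q_i^\kappa$, and $q_i^\kappa(e/(1+\kappa))\le q_i(e)/(1+\kappa)$ for all $e\in\mathcal D$. Therefore
\begin{equation}\label{D}
D:=\frac{\delta^2}{2(1+\delta+\delta^2)}\le|\vartheta_\kappa(x)|\le\frac{\delta^2}2 .
\end{equation}
In particular $d\ne0$, and by strict convexity $d/2$ is a Slater point of \eqref{sum}. Let $\nu\in\R_+^m$ be a Lagrange multiplier and put $\lambda_i:=1+\nu_i$. Then $d$ minimizes $q_\lambda^\kappa$ on $\mathcal D$, and complementarity gives $q_\lambda^\kappa(d)=\vartheta_\kappa(x)$.

By \eqref{f1} and $\lambda_i\ge1$,
\[
(1+\kappa)r^2\le\delta^2\le\frac{\kappa^2}{1+\kappa}.
\]
Thus $r\le\kappa/(1+\kappa)$, that is, $1/(1-r)\le1+\kappa$. Lemma~\ref{L:sc} now gives $F_i(x^+)-F_i(x)\le q_i^\kappa(d)\le0$. By Lemma~\ref{L:gap}(i) and \eqref{D},
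\[
v(x^+)\le v(x)-D .
\]

The quantity $D$ increases with $\delta$ and equals $1/62$ at $\delta=1/5$. If $\delta>1/5$, then
\[
v(x^+)\le v(x)-1/62\le49\,v(x)^2 ,
\]
because $49s^2-s+1/62$ has no real zero. If $\delta\le1/5$, then $r\le\delta$ and $\kappa\le1.2\,\delta\le0.24$. Lemma~\ref{L:gap}(ii), \eqref{f2} and \eqref{D} give
\begin{equation}\label{quad}
v(x^+)\le4(2.2\,\delta)^2D=38.72\,(1+\kappa)D^2\le49\min\{v(x),1/62\}^2 .
\end{equation}
This proves (i).

The first index $k_0$ with $\delta_{k_0}\le1/5$ satisfies $k_0\le62v(x^0)$. By \eqref{quad} and (i),
\[
49\,v(x^{k_0+j})\le(49/62)^{2^j}\le\exp(-2^{j-3})\qquad(j\ge1).
\]
Taking $j=\lceil\log_2\ln(1/\epsilon)\rceil+3$ proves (ii).

The sets $\{y:F(y)\preceq F(x^k)\}$ are nonempty, closed and nested. By Lemma~\ref{L:damp}(iii) they are eventually bounded, so they have a common point $x^*$. Since $v(x^*)\le v(x^k)\to0$, it is a Pareto solution. When $v(x^k)\le1/144$, the same lemma gives $\nm{x^*-x^k}_{i,x^k}\le4\sqrt{v(x^k)}\le1/3$. The Hessian comparison in Lemma~\ref{L:sc} then yields (iii).
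\end{proof}

\subsection{Invariance under rescaling of the objectives}
Algorithm~\ref{A2} uses the normalization in \eqref{sc}. To remove the need for it, we take as direction the Nash bargaining solution \cite{Nash1950} of the models:
\begin{equation}\label{nash}
d_B(x):=\arg\min\Big\{-\sum_{i\in[m]}\ln(-q_i(d)):\ q_i(d)<0,\ i\in[m]\Big\}.
\end{equation}
Navon et al.\ \cite{NS2022} used this rule with linear models in multi-task learning. If $x$ is not a Pareto solution, \eqref{nash} is feasible by Lemma~\ref{L:damp}(iv). Its objective is strictly convex with compact sublevel sets, so $d_B(x)$ is well defined.

\begin{algorithm}[ht]
\caption{Bargaining Newton-type proximal gradient method}\label{A3}
\KwData{$x^0\in\dom F$, $\sigma,\gamma\in(0,1)$}
\For{$k=0,1,\dots$}{
Stop if \eqref{nash} is infeasible at $x^k$; otherwise compute $d^k:=d_B(x^k)$\;
Take the largest $t_k\in\{1,\gamma,\gamma^2,\dots\}$ with $F_i(x^k+t_kd^k)-F_i(x^k)\le\sigma t_kq_i(d^k)$ for all $i$\;
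Set $x^{k+1}:=x^k+t_kd^k$\;}
\end{algorithm}

\begin{theorem}\label{T:nash}
Suppose $v(x^0)<\infty$, let $\{x^k\}$ be generated by Algorithm~\ref{A3}, and put $\bar v:=\big(\frac{1-\sigma}{12m}\big)^2$.
\begin{itemize}
\item[\rm(i)] If every $f_i$ is quadratic, then $x^1$ is a Pareto solution.
\item[\rm(ii)] If $0<v(x^k)\le\bar v$, then $t_k=1$ and $v(x^{k+1})\le45m\,v(x^k)^2$.
\item[\rm(iii)] For $0<\epsilon\le1/e$, we have $v(x^k)\le\epsilon$ after at most
\[
\frac m{\sigma\gamma}\Big(40\,v(x^0)+6\ln\frac{12m}{1-\sigma}\Big)+\log_2\ln(1/\epsilon)+1
\]
iterations. The conclusion of Theorem~\ref{T:sum}(iii) also holds.
\end{itemize}
\end{theorem}
\begin{proof}
Drop the index $k$, and put $G_i:=-q_i(d)>0$, $G:=\max_iG_i$ and $\lambda_i:=G/G_i\ge1$. For $e\in\mathcal D$ and $s\in[0,1]$, convexity gives
\[
-q_i(d+s(e-d))\ge G_i-s\big(q_i(e)-q_i(d)\big).
\]
Insert this into \eqref{nash} and let $s\downarrow0$. The optimality of $d$ yields $\sum_i(q_i(e)-q_i(d))/G_i\ge0$. So $d$ minimizes $q_\lambda$ on $\mathcal D$, with value $-mG$. By \eqref{f1},
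\begin{equation}\label{share}
r_i^2\le2mG_i\qquad(i\in[m]).
\end{equation}
Every objective thus receives a margin proportional to its own curvature term.

If all $f_i$ are quadratic, the models are exact. The unit step is then accepted and $x^1$ minimizes $F_\lambda$, which proves (i).

Let $v(x)\le\bar v$. By Lemma~\ref{L:damp}(iii), $r\le3\sqrt{v(x)}\le(1-\sigma)/(4m)$. Lemma~\ref{L:sc} and \eqref{share} give
\[
F_i(x+d)-F_i(x)\le-G_i+\frac{r_i^3}{2(1-r_i)}\le-G_i\Big(1-\frac{mr}{1-r}\Big)\le-\sigma G_i ,
\]
so $t=1$. By Lemma~\ref{L:damp}(i), $G\le(1+r)v(x)\le\frac54v(x)$. Now \eqref{f2} gives $v(x+d)\le4r^2mG\le45m\,v(x)^2$, which proves (ii).

In any iteration, Lemma~\ref{L:damp}(i) gives $t\ge\gamma/(1+r)$, so $v$ drops by at least $\sigma\gamma G/(1+r)$. If $r>1/4$, then $G/(1+r)\ge1/(40m)$ by \eqref{share}. If $r\le1/4$, then $v(x)\le\frac94mG$ by \eqref{f3} with $t=0$. In both cases,
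\[
v(x^{k+1})\le v(x^k)-\frac{\sigma\gamma}m\min\Big\{\frac1{40},\frac{v(x^k)}3\Big\}.
\]
Hence $v\le3/40$ after at most $40m\,v(x^0)/(\sigma\gamma)$ iterations, and $v\le\bar v$ after at most $3m\ln(1/\bar v)/(\sigma\gamma)$ more. Since $45m\bar v<1/e$, part (ii) shows that $j$ further iterations give $v\le\exp(-2^j)$. This proves the count in (iii). The proof of Theorem~\ref{T:sum}(iii) uses only monotonicity and $v(x^k)\to0$, so it applies unchanged.
\end{proof}

\begin{corollary}\label{C:scale}
Instead of \eqref{sc}, suppose that for each $i$ one of the following holds:
\begin{itemize}
\item[\rm(a)] $|D^3f_i(x)[h,h,h]|\le2M_i\nm h_{i,x}^3$ for some $M_i>0$;
\item[\rm(b)] $f_i$ is $\mu_i$-strongly convex on $\R^n$ with $L_i$-Lipschitz Hessian, $L_i>0$, and $M_i:=L_i/(2\mu_i^{3/2})$.
\end{itemize}
Then Algorithm~\ref{A3}, run without knowledge of these constants, satisfies Theorem~\ref{T:nash} with gaps and local norms computed for $(M_1^2F_1,\dots,M_m^2F_m)$.
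\end{corollary}
\begin{proof}
Multiplying $f_i$ and $g_i$ by a positive constant changes neither the solution of \eqref{nash} nor the line search. In case (a), $M_i^2f_i$ satisfies \eqref{sc}. In case (b), the mollifications of $f_i$ have the same constants $\mu_i$ and $L_i$, so they satisfy (a). They converge to $f_i$ locally in $C^2$, and the inequalities of Lemma~\ref{L:sc} pass to the limit. The proof of Theorem~\ref{T:nash} uses self-concordance only through that lemma.
\end{proof}

\begin{remark}
Case (b) is the setting of the quadratic convergence theorem in \cite{CJTY2023}. In that setting, a term of order $\log\log(1/\epsilon)$ is unavoidable for deterministic second-order methods in high dimension, already for $m=1$ \cite{ASS2019}.
\end{remark}

\section{Conclusions}\label{sec6}
The quadratic convergence of NMO and NPGMO does not make them insensitive to conditioning in the way the scalar Newton method is. On self-concordant problems, their uniform rate is only linear with the Armijo rule, and the best monotone stepsizes save only a factor of order $\log\log(1/\epsilon)$. Replacing the maximum of the models by a constrained sum or a Nash product gives descent methods with condition-free quadratic convergence in the stronger Pareto gap. Our counts assume exact solutions of the subproblems. The effect of inexact solutions, and the complexity of nonmonotone NPGMO for a fixed number of objectives, are not determined here.

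\end{document}
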